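\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times,fullpage}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ephat}{\widehat{\varepsilon}}
\newcommand{\betahat}{\hat{\beta}}
\newcommand{\Sighat}{\widehat{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\vc}{vec}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\begin{center}
{\LARGE \bf A short proof of bootstrap consistency for\\[4pt]
multivariate linear regression models}

\vspace{.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Inference about the coefficient matrix of a multivariate linear regression is
often based on resampling residuals or cases. \citet{eck}, following
\citet{freedman}, justified both procedures by means of the Mallows metric. We
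give a short direct proof of his two theorems, with no added assumptions. One
fourth moment calculation shows that the third moment of the residuals stays
bounded almost surely, whatever the design. Lyapunov's central limit theorem
and Chebyshev's inequality then do the rest. The proofs use no probability
metric, coupling, truncation or maximal inequality.
\end{abstract}

\section{Introduction}

When several responses are regressed on the same predictors, the ordinary least
squares (OLS) coefficients for different responses are correlated, and
inference about them calls for their joint distribution. The bootstrap
approximates this distribution without a parametric model for the errors.
Residuals are resampled when the design is fixed, and whole cases are resampled
when it is random.

For one response, both procedures were justified by \citet{freedman}, using the
theory of the Mallows metric in \citet{bickel}. \citet{eck} carried that
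argument over to several responses. His proof has an auxiliary theorem and
eight lemmas, and it draws on seven lemmas of \citet{bickel} and on several
results of \citet{freedman}. The closest earlier simplification that we know of
is due to \citet[Theorem 3.1]{davenport}, who replace the Mallows metric by
Lindeberg's central limit theorem. They keep the fourth moment condition on the
errors, and they also require independent and identically distributed
predictors with a bounded density and a moment of order $2+\delta$. Their
variance estimator is formed from the resampled errors rather than from the
residuals of the refitted model. Their statement therefore does not contain
Eck's. (Our comparison is with the account in their Section 3, not with the
individual steps of their appendix.)

In this article we prove Eck's theorems in full. For a general fixed design, the
usual route through Lindeberg's condition involves three separate tasks: strong
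consistency of OLS, almost sure uniform integrability of the squared residuals,
and a weak law for the resampled squares. We reduce all three to a single
estimate, Lemma~\ref{lem:key}, which says that the standardized OLS error is
almost surely $o(n^{1/3})$. This rate keeps the third moment of the residuals
bounded with no moment condition on the design, and its proof takes a few lines
because $\sum n^{-4/3}<\infty$.

The devices that we use are classical. Fixing a sample path and applying a
central limit theorem for triangular arrays is the standard treatment of the
bootstrapped mean (\citealp{singh}; \citealp[Theorem 23.4]{vaart}), and it is
also the plan of \citet{davenport}. Working with an orthonormalized design and
its leverages follows \citet{huber}. Summing fourth moments is Cantelli's proof
of the strong law. Our treatment of case resampling is close to the textbook
one \citep[Chapter 10]{hansen} and is included for completeness. The
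contribution is the reduction of the whole fixed design theorem to
Lemma~\ref{lem:key}.

\section{Bootstrap for the multivariate linear regression model}

The model is
\begin{equation}\label{model}
  Y_i=\beta X_i+\ep_i,\qquad i=1,\dots,n,
\end{equation}
with $Y_i,\ep_i\in\R^r$, $X_i\in\R^p$ and $\beta\in\R^{r\times p}$. Let $\X$
and $\Y$ have rows $X_i^T$ and $Y_i^T$. The OLS estimator, the residuals, and
their mean and variance are
$$
  \betahat=\Y^T\X(\X^T\X)^{-1},\quad
  \ephat_i=Y_i-\betahat X_i,\quad
  \hat\mu=n^{-1}\sum\ephat_i,\quad
  \Sighat=n^{-1}\sum\ephat_i\ephat_i^T-\hat\mu\hat\mu^T .
$$
Unmarked sums and maxima run over $i=1,\dots,n$, and a bar denotes an average
over $i$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for
matrices, square roots of matrices are symmetric, and $\vc$ stacks columns.

A star marks a quantity computed from the resampled data, and $E^*$ is
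expectation over the resampling with the original data held fixed. A starred
statistic may be defined arbitrarily when a matrix to be inverted is singular.
The proofs show that the conditional probability of this event tends to zero.

\subsection{Fixed design}

Here $X_1,X_2,\dots$ is a deterministic sequence. The errors are independent
with a common law, which has mean zero and variance $\Sigma>0$. The residual
bootstrap draws $\ep_1^*,\dots,\ep_n^*$ independently and uniformly from the
list $\ephat_1-\hat\mu,\dots,\ephat_n-\hat\mu$ and sets
$Y_i^*=\betahat X_i+\ep_i^*$. Regressing the $Y_i^*$ on the $X_i$ gives
$\betahat^*$ and $\Sighat^*$. The main result is Theorem 1 of \citet{eck}.

\begin{thm}\label{thm:fixed}
Let $E\|\ep_1\|^4<\infty$ and $n^{-1}\X^T\X\to\Sigma_X>0$. For almost every
sequence $Y_1,Y_2,\dots$, the following hold under the resampling law as
$n\to\infty$:
\begin{itemize}
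\item[a)] $\sqrt n\,\vc(\betahat^*-\betahat)\to^d
  N(0,\Sigma_X^{-1}\otimes\Sigma)$,
\item[b)] $\Sighat^*\to_p\Sigma$,
\item[c)] $\{(\X^T\X)^{1/2}\otimes(\Sighat^*)^{-1/2}\}
  \vc(\betahat^*-\betahat)\to^d N(0,I_{rp})$.
\end{itemize}
\end{thm}

The proof is in Section~\ref{sec:fixed}. It shows a little more: for b) and c),
all that is needed of the design is that the largest leverage
$h_n=\max X_i^T(\X^T\X)^{-1}X_i$ tends to zero.

\subsection{Random design and heteroskedasticity}

Now the pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ for which
$\Sigma_X=E(XX^T)>0$. Put $\beta=E(YX^T)\Sigma_X^{-1}$, $\ep=Y-\beta X$,
$\Sigma=\Var(\ep)$, and\footnote{We have $X\otimes\ep=\vc(\ep X^T)$.
\citet{eck} defines $M$ through $\vc(X\ep^T)$, which lists the same entries in
another order. The order used here is the one that his equation (4) requires.}
$$
  M=E\{(X\otimes\ep)(X\otimes\ep)^T\},\qquad
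  \Delta=(\Sigma_X^{-1}\otimes I_r)M(\Sigma_X^{-1}\otimes I_r).
$$
The bootstrap draws $n$ pairs $(X_i^*,Y_i^*)$ independently and uniformly from
the observed pairs. Regressing the $Y_i^*$ on the $X_i^*$ gives $\betahat^*$
and $\Sighat^*$. The companion result is Theorem 2 of \citet{eck}.

\begin{thm}\label{thm:random}
Let $E(\|X\|^4+\|Y\|^4)<\infty$. For almost every sequence
$(X_1,Y_1),(X_2,Y_2),\dots$, the following hold under the resampling law as
$n\to\infty$:
\begin{itemize}
\item[a)] $n^{-1}\X^{*T}\X^*\to_p\Sigma_X$,
\item[b)] $\sqrt n\,\vc(\betahat^*-\betahat)\to^d N(0,\Delta)$,
\item[c)] $\Sighat^*\to_p\Sigma$.
\end{itemize}
\end{thm}

The proof is in Section~\ref{sec:random}. It does not need the side condition
that \citet{eck} imposes to deal with singular resamples.

\section{Examples}

\subsection{A design with occasional large rows}

Let $p=1$. Put $X_i=(i/\log i)^{1/2}$ for $i=2,4,8,\dots$, and $X_i=1$
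otherwise. Then $n^{-1}\sum X_i^2\to1$, so Theorem~\ref{thm:fixed} applies. On
the other hand, $n^{-1}\sum|X_i|^{2+\delta}\to\infty$ for every $\delta>0$, so a
proof of the full theorem cannot rely on a higher moment of the design. In
particular, the mere convergence $\betahat\to\beta$ does not bound
$n^{-1}\sum\|\ephat_i-\ep_i\|^3=\|\betahat-\beta\|^3\,n^{-1}\sum|X_i|^3$. The
rate in Lemma~\ref{lem:key} does.

\subsection{The role of leverage}

For the linear trend $X_i=(1,i)^T$, the matrix $n^{-1}\X^T\X$ diverges but
$h_n\le4/n$. Parts b) and c) of Theorem~\ref{thm:fixed} therefore still hold.

Conversely, suppose that the rows were allowed to change with $n$, and take
$\X=(\sqrt n,0,\dots,0)^T$. Then $n^{-1}\X^T\X=1$ but $h_n=1$, and
$\sqrt n(\betahat^*-\betahat)=\ep_1^*$ converges to the error law, which need
not be normal. So it matters that the $X_i$ in \eqref{model} form one sequence.

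\section{Theoretical details}

Besides the strong law of large numbers, Chebyshev's inequality, and the
Slutsky and continuous mapping theorems, we use one limit theorem. It is a
special case of \citet[Proposition 2.27]{vaart}.

\medskip\noindent
{\bf Lyapunov's theorem.} \emph{For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be
independent mean zero random vectors in $\R^d$. If $\sum\Var(\xi_{ni})\to V$
and $\sum E\|\xi_{ni}\|^3\to0$, then $\sum\xi_{ni}\to^d N(0,V)$. The matrix $V$
may be singular.}
\medskip

We also use an elementary fact about a sequence $c_1,c_2,\dots\ge0$:
\begin{equation}\label{max}
  \text{if } a_n=n^{-1}\sum c_i \text{ has a finite limit, then }
  \max c_i=o(n).
\end{equation}
Indeed $c_n/n=a_n-(1-1/n)a_{n-1}\to0$, and
$\max c_i/n\le\max_{i\le k}c_i/n+\sup_{i>k}c_i/i$ for every $k$.

\subsection{Fixed design}\label{sec:fixed}

Take $n$ large enough that $\X^T\X$ is invertible, and define
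$$
  u_i=(\X^T\X)^{-1/2}X_i,\qquad
  Z_n=\sum\ep_iu_i^T=(\betahat-\beta)(\X^T\X)^{1/2}.
$$
The $u_i$ depend on $n$ and satisfy $\sum u_iu_i^T=I_p$. Hence
$\sum\|u_i\|^2=p$ and $\|\bar u\|^2\le p/n$. The residuals are
$\ephat_i=\ep_i-Z_nu_i$, and multiplying out gives
\begin{equation}\label{identity}
  \hat\mu=\bar\ep-Z_n\bar u,\qquad
  \Sighat=n^{-1}\sum\ep_i\ep_i^T-n^{-1}Z_nZ_n^T-\hat\mu\hat\mu^T .
\end{equation}
These identities are algebraic, so they also hold for the starred regression,
with
$$
  Z_n^*=\sum\ep_i^*u_i^T=(\betahat^*-\betahat)(\X^T\X)^{1/2}.
$$

\begin{lem}\label{lem:key}
If $E\|\ep_1\|^4<\infty$, then $\|Z_n\|=o(n^{1/3})$ almost surely.
\end{lem}

\begin{proof}
The vector $\vc Z_n$ is the sum of the independent mean zero vectors
$\xi_i=u_i\otimes\ep_i$. In
$\|Z_n\|^4=\sum_{i,j,k,l}(\xi_i^T\xi_j)(\xi_k^T\xi_l)$, a term has mean zero
unless its indices are equal in pairs. There are three pairings, so the
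Cauchy--Schwarz inequality gives
$$
  E\|Z_n\|^4\le3\sum_{i,j}E(\|\xi_i\|^2\|\xi_j\|^2)\le3p^2E\|\ep_1\|^4 .
$$
The series $\sum_n n^{-4/3}\|Z_n\|^4$ thus has finite mean, and so its terms
tend to zero almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By \eqref{max} with $c_i=\|X_i\|^2$, we have
$h_n\le\|(n^{-1}\X^T\X)^{-1}\|\max\|X_i\|^2/n\to0$. Since $h_n=\max\|u_i\|^2$,
$$
  L_n=\sum\|u_i\|^3\le p\,h_n^{1/2}\to0 .
$$
By Lemma~\ref{lem:key} and the strong law, almost every path satisfies
\begin{equation}\label{path}
  \|Z_n\|^3=o(n),\quad \bar\ep\to0,\quad
  n^{-1}\sum\ep_i\ep_i^T\to\Sigma,\quad n^{-1}\sum\|\ep_i\|^3=O(1).
\end{equation}
Fix such a path. Then \eqref{identity} gives $\hat\mu\to0$ and
$\Sighat\to\Sigma$. The vector $\ep_1^*$ is a uniform draw from the points
$\ep_i-Z_nu_i-\hat\mu$. It has mean zero, variance $\Sighat$, and third moment
$$
  m_n=E^*\|\ep_1^*\|^3
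  \le9\Big(n^{-1}\sum\|\ep_i\|^3+n^{-1}\|Z_n\|^3L_n+\|\hat\mu\|^3\Big)=O(1).
$$

The independent summands of $\vc Z_n^*=\sum u_i\otimes\ep_i^*$ have mean zero.
Their variances add up to $I_p\otimes\Sighat$, and their third absolute moments
add up to $L_nm_n\to0$. By Lyapunov's theorem,
\begin{equation}\label{clt}
  \vc Z_n^*\to^d N(0,I_p\otimes\Sigma).
\end{equation}

Each possible value of $\ep_1^*$ has probability at least $1/n$, so
$\|\ep_1^*\|\le(nm_n)^{1/3}$. Therefore
$$
  E^*\Big\|n^{-1}\sum\ep_i^*\ep_i^{*T}-\Sighat\Big\|^2
  \le n^{-1}E^*\|\ep_1^*\|^4\le n^{-2/3}m_n^{4/3}\to0,
  \qquad
  E^*\|\bar\ep^{\,*}\|^2=n^{-1}\tr\Sighat\to0 .
$$
By Chebyshev's inequality $n^{-1}\sum\ep_i^*\ep_i^{*T}\to_p\Sigma$ and
$\bar\ep^{\,*}\to_p0$, and by \eqref{clt} $n^{-1/2}Z_n^*\to_p0$. The starred
form of \eqref{identity} now gives b).

The vectors in a) and c) are
$$
  \{(n^{-1}\X^T\X)^{-1/2}\otimes I_r\}\vc Z_n^*
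  \qquad\text{and}\qquad
  \{I_p\otimes(\Sighat^*)^{-1/2}\}\vc Z_n^* .
$$
Since $\Sigma_X>0$ and $\Sigma>0$, both parts follow from \eqref{clt}, part b)
and Slutsky's theorem.
\end{proof}

The identity \eqref{identity} takes the place of Lemma 6 in the arXiv version
of \citet{eck}. That lemma is not correct as stated: for the scalar samples
$(2,-2)$ and $(1,-1)$ it asserts $9\le1$. The proof above shows that the
theorem is unaffected.

\subsection{Random design and heteroskedasticity}\label{sec:random}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $v_i=(1,X_i^T,Y_i^T)^T$. By the strong law, on almost every path the
finitely many mixed sample moments of the $v_i$ of order at most four converge
to their expectations. Fix such a path. On it, $\betahat\to\beta$.

The matrix $G^*=n^{-1}\sum v_i^*v_i^{*T}$ satisfies
$$
  E^*\Big\|G^*-n^{-1}\sum v_iv_i^T\Big\|^2\le n^{-2}\sum\|v_i\|^4\to0,
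$$
so $G^*\to_p G=E(v_1v_1^T)$. One block of $G^*$ is $W^*=n^{-1}\X^{*T}\X^*$,
which proves a). In particular $W^*$ is invertible with probability tending to
one. Another block is $n^{-1}\Y^{*T}\X^*$, so $\betahat^*\to_p\beta$. The first
column of $G^*$ is $\bar v^*$. With $B^*=(0,-\betahat^*,I_r)$ and
$B=(0,-\beta,I_r)$, we obtain
$$
  \Sighat^*=B^*(G^*-\bar v^*\bar v^{*T})B^{*T}\to_p B\Var(v_1)B^T=\Sigma,
$$
which is c).

For b), let $s_i=X_i\otimes(Y_i-\betahat X_i)$. The vectors
$s_i^*=X_i^*\otimes(Y_i^*-\betahat X_i^*)$ are independent uniform draws from
$s_1,\dots,s_n$, and whenever $W^*$ is invertible,
$$
  \sqrt n\,\vc(\betahat^*-\betahat)
  =\{(W^*)^{-1}\otimes I_r\}\,n^{-1/2}\sum s_i^* .
$$
The $s_i^*$ have mean zero by the normal equations. The entries of their
variance $n^{-1}\sum s_is_i^T$ are fixed polynomials in $\betahat$ and the
fourth sample moments, so this variance converges to $M$. Also
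$\|s_i\|\le(1+\|\betahat\|)\|v_i\|^2$, so \eqref{max} with $c_i=\|v_i\|^4$
gives $\max\|s_i\|=o(n^{1/2})$. Hence
$$
  \sum E^*\|n^{-1/2}s_i^*\|^3
  \le\big(n^{-1/2}\max\|s_i\|\big)\Big(n^{-1}\sum\|s_i\|^2\Big)\to0 .
$$
Lyapunov's theorem gives $n^{-1/2}\sum s_i^*\to^d N(0,M)$, and b) follows from
a) and Slutsky's theorem.
\end{proof}

\subsection{Weaker assumptions on the errors}

Both theorems are now proved. We close with two variants of
Theorem~\ref{thm:fixed} that follow from the same argument.

\emph{Errors without a common law.} It is enough that the errors be independent
with mean zero, variance $\Sigma$ and $\sup_iE\|\ep_i\|^4<\infty$.
Lemma~\ref{lem:key} holds with this supremum in place of $E\|\ep_1\|^4$. The
rest of \eqref{path} follows from Markov's strong law, which says that
$n^{-1}\sum(V_i-EV_i)\to0$ almost surely for independent $V_i$ with
$\sup_iE|V_i|^q<\infty$ for some $q>1$ \citep[Corollary 3.9]{white}. Here
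$q=4/3$.

\emph{Errors with two moments.} For identically distributed errors a finite
variance is enough, as \citet{freedman} showed for $r=1$. This extension does
use truncation. For a positive integer $K$ write $\ep_i=\ep_i'+\ep_i''$, where
$\ep_i'$ is $\ep_i1\{\|\ep_i\|\le K\}$ minus its mean. Run the bootstrap on both
error sequences with the same resampling indices. Fitting, centering and
resampling are linear in the errors, and the sample standard deviation is a
seminorm. So, for a unit vector $t\in\R^r$,
$$
  Z_n^*=Z_n^{*\prime}+Z_n^{*\prime\prime},\qquad
  \big|(t^T\Sighat^*t)^{1/2}-(t^T\Sighat^{*\prime}t)^{1/2}\big|^2
  \le\tr\Sighat^{*\prime\prime}.
$$
By \eqref{identity} and the strong law, almost surely for every $K$,
$$
  E^*\|Z_n^{*\prime\prime}\|^2=p\tr\Sighat'',\qquad
  E^*\tr\Sighat^{*\prime\prime}\le\tr\Sighat''
  \le n^{-1}\sum\|\ep_i''\|^2\to E\|\ep_1''\|^2 .
$$
The proofs of \eqref{clt} and b) did not use $\Sigma>0$, so they apply to the
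bounded errors $\ep_i'$. As $K\to\infty$, $\Var(\ep_1')\to\Sigma$ and
$E\|\ep_1''\|^2\to0$. Recall that if $T_{nK}\to^dT_K$ for each $K$,
$T_K\to^dT$, and $\lim_K\limsup_nE\|S_n-T_{nK}\|^2=0$, then $S_n\to^dT$
\citep[Theorem 3.2]{billingsley}. Taking $S_n=\vc Z_n^*$ gives \eqref{clt} for
the original errors. Taking $S_n=(t^T\Sighat^*t)^{1/2}$ and polarizing gives
b). Parts a) and c) follow as before.

\end{document}
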